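# Dimension-Free Optimal Rates for Compressed Single-Point Zeroth-Order Optimization of Bounded Nonconvex Objectives with Frobenius-Bounded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper shows that single-point zeroth-order optimization can converge at a rate that does not depend on the dimension. We consider $n$ agents that share a random seed and receive independent noisy function values with uniformly bounded second moment. Each agent sends $\mathcal O(\log\log nT)$ bits per query, or one bit if the values are bounded. The proposed algorithm subtracts the variance injected by each update from the squared smoothing radius. If the Hessian is bounded in Frobenius norm, the mean squared gradient over $T$ iterations is $\mathcal O((nT)^{-1/4}+T^{-1})$ in every dimension. The leading term is minimax optimal in high dimension, and no weaker Schatten norm permits a dimension-free rate. With no smoothness at all, the Gaussian-smoothed objective admits the nearly optimal rate $\tilde{\mathcal O}((nT)^{-1/2}+T^{-1})$ if the radius may shrink slightly. At an exactly prescribed radius we obtain $\mathcal O((nT)^{-2/5}+T^{-1})$, whose optimality remains open.

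## 1. Introduction

Many networked systems are tuned by trial. Each agent applies a decision, observes one noisy cost, and coordinates with the others over links of limited capacity. In large systems the number $d$ of decision variables can far exceed the number of trials. A useful guarantee must then say something after fewer than $d$ queries.

The standard tool is the single-point gradient estimator of Flaxman et al. (2005). For distributed nonconvex problems, Mhanna and Assaad (2023) obtained the rate $\mathcal O(T^{-1/3})$ for the squared gradient. Chen et al. (2025) added momentum and compression, and assumed that function values have bounded second moment. They state the rate $\mathcal O(T^{-1/2})$ to a neighborhood at a fixed smoothing radius, and $\mathcal O(T^{-1/4})$ at radius $T^{-1/8}$. The constants in these results grow polynomially with $d$. So do those for residual feedback (Zhang et al., 2022) and for Gaussian smoothing of nonsmooth functions (Nesterov and Spokoiny, 2017). With $N$ queries, the bound of Akhavan et al. (2023) for smooth functions is $(d^2/N)^{1/3}$, which is informative only when $N\gtrsim d^2$.

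Some restriction is needed to avoid this cost. A factor $d$ is necessary when the Hessian is bounded only in operator norm (Xia and Yuan, 2026). The known dimension-free analyses instead control the trace or nuclear norm of the Hessian (Malladi et al., 2023; Yue et al., 2023; Peng et al., 2026). These quantities can be $\sqrt d$ times larger than the Frobenius norm.

Communication poses a similar problem. With a shared seed, agents can exchange scalars in place of vectors (Salimans et al., 2017). However, the total traffic still depends on $d$ through the number of iterations.

In this paper, we start from the boundedness assumption of Chen et al. (2025) and develop a Radius-Compensated Single-Point Zeroth-Order (RCSPZO) algorithm. Throughout, the answers to queries are independent and the agents share a seed. The contributions are as follows.

- For bounded objectives with Frobenius-bounded Hessian, we prove the rate $\mathcal O((nT)^{-1/4}+T^{-1})$ with no dependence on $d$ (Theorem 2). The total number of transmitted bits is also independent of $d$. To our knowledge, this is the first dimension-free zeroth-order guarantee for this class.
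- For bounded measurable objectives, we prove dimension-free rates for the Gaussian-smoothed objective. The leading term is $\tilde{\mathcal O}((nT)^{-1/2})$ if the radius may shrink slightly (Theorem 1), and $\mathcal O((nT)^{-2/5})$ if it is fixed (Theorem 3).
- For $d\gtrsim\sqrt{nT}$, no algorithm improves the exponents $1/4$ and $1/2$ (Theorem 4). The two exponents stated by Chen et al. (2025) are thus the exact dimension-free exponents for these classes. The Frobenius norm cannot be replaced by any Schatten $p$-norm with $p>2$ (Proposition 1).

*Notations*: $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The standard Gaussian measure on $\mathbb R^d$ is $\mu$, and $u$ always has law $\mu$. Relative entropy is written $\mathrm{KL}$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Preliminaries and problem formulation

### 2.1 Problem Formulation

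The agents $i=1,\dots,n$ seek an approximate stationary point of
$$f(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad x\in\mathbb R^d .$$
A query by agent $i$ at a point $z$ returns $y=\ell_i(z,\xi)+\varphi$. Here $\ell_i$ is a measurable loss, $\xi$ is a local data sample, and $\varphi$ is observation noise.

**Assumption 1.** The pair $(\xi,\varphi)$ is drawn independently for every query and agent. For all $i$ and $z$, we have $\mathbb E y=F_i(z)$ and $\mathbb E y^2\le\sigma^2$. Moreover, $|f|\le B$ for some $0<B\le\sigma$.

The last condition always holds with $B=\sigma$. Apart from independence, Assumption 1 follows from Assumptions 1 and 5 of Chen et al. (2025). The local objectives need not be continuous or similar to each other.

The next assumption is needed only for statements about $\nabla f$ itself.

**Assumption 2.** The function $f$ is twice continuously differentiable, and $\|\nabla^2f(x)\|_F\le L$ for all $x$.

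We set $L=\infty$ when Assumption 2 is not made.

### 2.2 Graph Theory

**Assumption 3.** The communication graph is undirected and connected. All agents can generate the same independent Gaussian vectors $u_{i,t}$ from a shared seed.

In each iteration, every agent produces one short message, which is relayed to all agents along a spanning tree. All agents therefore hold the same iterate.

### 2.3 Zeroth-Order Optimization

For a radius $r>0$, define the smoothed objective
$$f_r(x)=\mathbb E f(x+ru),$$
and define $F_{i,r}$ in the same way. The value $f_r(x)$ is the expected cost of a perturbed query. The radius is the standard deviation of each coordinate, so the perturbation has length about $r\sqrt d$.

**Lemma 1.** Suppose that $f$ has at most linear growth and $\operatorname{Var}f(x+ru)\le B^2$ for all $x$. Then $f_r$ is smooth, $\mathbb E[f(x+ru)u]=r\nabla f_r(x)$, and
$$\|\nabla f_r\|\le B/r,\qquad \|\nabla^2f_r\|_F\le\sqrt2B/r^2.\tag{1}$$
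For $0\le\delta<r^2$,
$$\mathbb E f_{\sqrt{r^2-\delta}}\big(x+\sqrt\delta u\big)=f_r(x),\tag{2}$$
and the same identity holds for gradients. Under Assumption 2, we also have $\|\nabla^2f_r\|_F\le L$ and
$$\mathbb E\|\nabla f(x+ru)\|^2\le\|\nabla f_r(x)\|^2+r^2L^2.\tag{3}$$

**Proof.** See Appendix 6.2.

### 2.4 Compression Operators

We use a saturated form of natural compression (Horváth et al., 2022).

**Definition 1.** Let $M\ge1$ be a power of two and $\mathcal A=\{\pm1,\pm2,\pm4,\dots,\pm M\}$. The operator $\mathcal C$ clips a real number to $[-M,M]$. It then rounds the result at random to one of its two neighbors in $\mathcal A$, preserving the mean. One symbol takes $\kappa=\lceil\log_2|\mathcal A|\rceil$ bits.

If $|y|\le\sigma$ almost surely, we take $M=1$, so that $\kappa=1$. Otherwise, $M$ is the smallest power of two with $M^2\ge\sigma\sqrt{nT}/B$, and $\kappa$ is doubly logarithmic in this ratio. Each tree link carries $n\kappa$ bits per iteration.

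## 3. Main results

Section 3.1 presents the algorithm, Section 3.2 gives the supporting lemmas, and Section 3.3 states the convergence rates.

### 3.1 Algorithm Description

A single-point update injects a small variance $\delta$ into every coordinate of the iterate. In the usual analysis this costs $\frac\delta2\operatorname{tr}\nabla^2f_r$, which is where the dimension enters.

By (2), adding isotropic Gaussian noise has the same effect on the expected objective as smoothing further. The cost therefore vanishes if we subtract $\delta$ from the squared radius. This is Option I below. Option II keeps the radius fixed and offsets the injected variance by weight decay.

Put $\Lambda=\min\{L,3B/\gamma^2\}$ and
$$\eta=\frac\gamma{10}\min\Big\{\frac{\sigma}{\gamma^2\Lambda},\sqrt{\frac{wn}T}\Big\}.\tag{4}$$

**Algorithm 1 (RCSPZO).**

1. **Input:** horizon $T$, radius $\gamma>0$, and variance budget $w\in(0,1/2]$.
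2. **Initialization:** $\gamma_0=\gamma$. In Option I, $x_0=0$. In Option II, $x_0\sim N(0,\gamma^2I)$ is drawn from the shared seed.
3. **For** $t=0,\dots,T-1$:
   - Agent $i$ queries $z_{i,t}=x_t+\gamma_tu_{i,t}$, receives $y_{i,t}$, and sends $q_{i,t}=\mathcal C(y_{i,t}/\sigma)$.
   - Every agent computes
   $$g_t=\frac1n\sum_{i=1}^nq_{i,t}u_{i,t},\qquad \delta_t=\frac{\eta^2}{n^2}\sum_{i=1}^nq_{i,t}^2 .$$
   - If $\sum_{k\le t}\delta_k>w\gamma^2$, the iterate and radius stay unchanged. Otherwise,
   $$\text{Option I:}\qquad x_{t+1}=x_t-\eta g_t,\qquad\gamma_{t+1}^2=\gamma_t^2-\delta_t;$$
   $$\text{Option II:}\qquad x_{t+1}=\sqrt{1-\delta_t/\gamma^2}\,x_t-\eta g_t,\qquad\gamma_{t+1}=\gamma .$$

The radius always satisfies $(1-w)\gamma^2\le\gamma_t^2\le\gamma^2$.

**Remark 1.** Identity (2) is the martingale property behind the Föllmer drift and stochastic localization (Lehec, 2013; Eldan, 2013). Kleinberg et al. (2018) viewed gradient noise as smoothing, and Gaussian homotopy methods also decrease the radius (Iwakiri et al., 2022). The contraction in Option II is that of the preconditioned Crank–Nicolson scheme (Cotter et al., 2013). The difficulty here is that $q_{i,t}$ depends on $u_{i,t}$, so the injected noise is not Gaussian. Lemma 2 resolves this.

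### 3.2 Supporting Lemmas

By rescaling $x$ and $y$, we take $\gamma=\sigma=1$ in this subsection and in the proofs of the upper bounds. Write $\beta^2=B/\sqrt{nT}$.

**Lemma 2 (Decomposition of the estimator).** Let $y$ satisfy $\mathbb E\big[(\mathbb E[y^2\mid u])^2\big]\le1$, and let $q=\mathcal C(y)$. Then $\mathbb Eq^2\le3$ and $\|\mathbb E[qu]-\mathbb E[yu]\|\le\beta$. On an extension of the probability space, there is $v\sim\mu$, independent of $q$, such that
$$\mathbb E\|q(u-v)\|^2\le24\kappa .\tag{5}$$

**Proof.** See Appendix 6.2.

Thus $qu=q(u-v)+qv$. The first term carries the entire mean and has a dimension-free second moment. Given $q$, the second term is exactly isotropic Gaussian noise. The vector $v$ appears only in the analysis.

For the next lemmas, define
$$V_t=f_{\gamma_t}(x_t),\qquad G_t=\nabla f_{\gamma_t}(x_t),\qquad A_t=\Big\{\sum_{k<t}\delta_k\le w\Big\}.$$
Update $t$ is executed exactly on the event $A_{t+1}$. We also use the Ornstein–Uhlenbeck semigroup and its generator,
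$$U_s\phi(x)=\mathbb E\phi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,u\big),\qquad\mathcal L\phi=\operatorname{tr}\nabla^2\phi-\langle x,\nabla\phi\rangle .$$
Both act on vector fields coordinatewise.

Let $\tau_t=-\frac12\ln(1-\delta_t)$ on $A_{t+1}$, and $\tau_t=0$ otherwise. In Option I, set $\mathcal H=0$. In Option II, set
$$\mathcal H=\mathbb E\sum_{t<T}\Big(|U_{\tau_t}f_1(x_t)-f_1(x_t)|+\|U_{\tau_t}\nabla f_1(x_t)-\nabla f_1(x_t)\|\Big).$$

**Lemma 3 (Descent).** Suppose that Assumptions 1 and 3 hold, and take $\Lambda=3B$ in Option II. Then $\mathbb P(A_T^c)\le1/(2B\sqrt{nT})$, and for every $t\le T$,
$$\mathbb EV_t+\frac\eta4\sum_{k<t}\mathbb E\big[\mathbf 1_{A_k}\|G_k\|^2\big]\le\mathbb EV_0+\mathcal H+2B\,\mathbb P(A_T^c)+2\eta T\beta^2+\frac{26\kappa\Lambda\eta^2T}n .\tag{6}$$

**Proof.** See Appendix 6.2.

The trace of $\nabla^2f_1$ can be of order $B\sqrt d$. The last lemma shows that $\mathcal Lf_1$ is much smaller near a Gaussian point, even after an adversarial displacement.

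**Lemma 4 (Generator bound).** Let $|f|\le B$ and $H=|\mathcal Lf_1|+\|\mathcal L\nabla f_1\|$. If $Y\sim\mu$ and $D$ is any random vector, possibly depending on $Y$, then
$$\mathbb EH(Y+D)\le CB\big(1+\sqrt{\mathbb E\|D\|^2}\big).$$

**Proof.** See Appendix 6.2.

### 3.3 Convergence Rates

We return to the original units. The first result needs no regularity.

**Theorem 1.** Under Assumptions 1 and 3, Option I satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_{\gamma_t}(x_t)\|^2\le C\Big(\frac{\sigma(B+\kappa w\gamma^2\Lambda)}{\gamma^2\sqrt{wnT}}+\frac{B\Lambda}T\Big).\tag{7}$$
In particular, for $w=1/(2\kappa)$ the right-hand side is at most
$$\frac C{\gamma^2}\Big(B\sigma\sqrt{\frac\kappa{nT}}+\frac{B^2}T\Big).$$
Moreover, for every $t\le T$,
$$\mathbb Ef_{\gamma_t}(x_t)\le f_\gamma(0)+B\sqrt w+\kappa w\gamma^2\Lambda+\frac\sigma{\sqrt{nT}} .\tag{8}$$

**Proof.** See Appendix 6.3.

For the original objective, we measure the gradient at the query points $z_{1,t}$, which all agents know.

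**Theorem 2.** Suppose that Assumptions 1–3 hold. Run Option I with
$$\gamma^2=\frac{\sqrt{B\sigma}}{L\,(wnT)^{1/4}} .$$
Then, in every dimension,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_{1,t})\|^2\le C\Big(\frac{L\sqrt{B\sigma}}{(wnT)^{1/4}}+\frac{\kappa L\sigma}{\sqrt{nT}}+\frac{LB}T\Big).\tag{9}$$

**Proof.** See Appendix 6.3.

Take $w=1/2$ and output $\hat z=z_{1,t}$ at a uniformly random $t$. For $\epsilon$ below a threshold that does not depend on $d$, a total of $\mathcal O(L^4B^2\sigma^2\epsilon^{-8})$ queries gives $\mathbb E\|\nabla f(\hat z)\|^2\le\epsilon^2$.

**Remark 2.** Since $\mathbb Ef(z_{1,t})=\mathbb Ef_{\gamma_t}(x_t)$, inequality (8) says that for small $w$ the output is essentially no worse than the Gaussian initialization $z_{1,0}$. Proposition 1(b) shows that no dimension-free method can guarantee this relative to $f(0)$.

**Remark 3.** Theorem 2 is meant for large $d$. For fixed $d$ and $T\to\infty$, the known $T^{-1/3}$ bounds are eventually smaller. If only an operator-norm bound $L_2$ is available, one must take $L=\sqrt dL_2$. The arithmetic per agent and iteration is still $\mathcal O(nd)$.

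The next result treats an exactly prescribed radius.

**Theorem 3.** Suppose that Assumptions 1 and 3 hold, and take $\Lambda=3B/\gamma^2$. Let $w=(\sigma^2/(B^2nT))^{1/5}$, with $T$ large enough that $w\le1/(2\kappa)$. Then Option II satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_\gamma(x_t)\|^2\le\frac{CB^2}{\gamma^2}\Big[\Big(\frac{\sigma^2}{B^2nT}\Big)^{2/5}+\frac1T\Big].$$

**Proof.** See Appendix 6.4.

In Theorem 1, Lipschitz continuity can replace boundedness if the agents compress residuals.

**Corollary 1.** Keep Assumption 3, and let the answers be independent and unbiased with variance at most $\vartheta$. Let every $F_i$ be $L_1$-Lipschitz, and let $\Delta=f_\gamma(0)-\inf f<\infty$. Replace $y_{i,t}$ by the difference of the answers at $x_t+\gamma_tu_{i,t}$ and $x_t+\gamma_tu'_{i,t}$, where $u'_{i,t}\sim\mu$ is independent. Set $B=\gamma L_1$, $\sigma^2=5B^2+2\vartheta$, $\Lambda=3B/\gamma^2$, and $w=1/(2\kappa)$. Then Option I satisfies
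$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_{\gamma_t}(x_t)\|^2\le\frac{C(\Delta+B)}{\gamma^2}\Big(\sigma\sqrt{\frac\kappa{nT}}+\frac BT\Big).$$

**Proof.** See Appendix 6.3.

## 4. Lower bounds

In this section an algorithm may be randomized, may communicate without limit, and may place its $N$ queries adaptively anywhere in $\mathbb R^d$. All agents have the same objective.

**Theorem 4.** Let $0<B\le\sigma$, $N\ge\sigma^2/B^2$, and $d\ge3B\sqrt N/\sigma$. The following hold for every algorithm with output $\hat x$.

(a) For every $L>0$, some instance satisfying Assumptions 1 and 2 has
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{L\sqrt{B\sigma}}{11\,N^{1/4}} .$$

(b) For every $\gamma>0$, some instance satisfying Assumption 1 has
$$\mathbb E\inf_{0<r\le\gamma}\|\nabla f_r(\hat x)\|^2\ge\frac{B\sigma}{100\,\gamma^2\sqrt N} .$$

Both statements hold with additive Gaussian noise, and also with answers in $\{\pm\sigma\}$.

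**Proof.** See Appendix 6.5.

With $N=nT$, part (a) matches the leading term of Theorem 2 at $w=1/2$ up to an absolute constant. Part (b) matches that of Theorem 1 up to $\mathcal O(\sqrt\kappa)$, which is constant for bounded answers.

The next result shows that two natural strengthenings of Theorem 2 are impossible.

**Proposition 1.** Let $B=\sigma=1$, with answers in $\{\pm1\}$. The following hold for every algorithm.

(a) Let $2<p\le\infty$ and $N\le d^{1-2/p}/12$. There is an objective whose Hessian has Schatten $p$-norm at most $2$ everywhere, and for which
$$\mathbb P\big(\|\nabla f(\hat x)\|\le\tfrac14\big)\le3\exp(-d^{1-2/p}/15).$$

(b) Let $N\le\sqrt d/60$. There is an objective satisfying Assumption 2 with $L=2$, and for which
$$\mathbb P\big(\|\nabla f(\hat x)\|\le\tfrac1{25}\ \text{and}\ f(\hat x)\le f(0)+\tfrac12\big)\le2\exp(-\sqrt d/100).$$

**Proof.** See Appendix 6.5.

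## 5. Conclusion

A compressed single-point estimator splits into a stochastic gradient with dimension-free variance and isotropic Gaussian noise. The noise can be absorbed into the smoothing radius. For bounded objectives with Frobenius-bounded Hessian, this gives a dimension-free rate whose leading term $(nT)^{-1/4}$ is optimal in high dimension.

At an exactly prescribed radius, we have only shown that the optimal dimension-free exponent lies between $2/5$ and $1/2$. It is also open whether gossip without a shared seed can achieve similar guarantees.

## 6. Appendix

### 6.1 Useful Lemmas

**Lemma 5** (Talagrand, 1996). For every probability measure $\nu$ on $\mathbb R^d$, there is a coupling of $X\sim\nu$ and $v\sim\mu$ with $\mathbb E\|X-v\|^2\le2\,\mathrm{KL}(\nu\|\mu)$.

The coupling can be chosen measurably in any parameter on which $\nu$ depends measurably (Villani, 2009, Corollary 5.22).

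**Lemma 6** (Standard Gaussian facts; see Bakry et al., 2014).

1. *Bessel's inequality:* for $\phi\in L^2(\mu)$, we have $\|\mathbb E[\phi(u)u]\|^2\le\operatorname{Var}\phi(u)$ and $\|\mathbb E[\phi(u)(uu^\top-I)]\|_F^2\le2\operatorname{Var}\phi(u)$.
2. *Poincaré's inequality:* $\operatorname{Var}\phi(u)\le\mathbb E\|\nabla\phi(u)\|^2$.
3. *Concentration:* if $\phi$ is $1$-Lipschitz, then $\mathbb P(|\phi(u)-\mathbb E\phi(u)|>a)\le2e^{-a^2/2}$.
4. *Entropy inequality:* $\int\phi\,d\nu\le\mathrm{KL}(\nu\|\mu)+\ln\int e^\phi d\mu$.
5. The semigroup $U_s$ is self-adjoint on $L^2(\mu)$ and preserves $\mu$. On the domain of $\mathcal L$, we have $\int\psi\,\mathcal L\phi\,d\mu=-\int\langle\nabla\psi,\nabla\phi\rangle d\mu$. With $c_s=e^{-s}/\sqrt{1-e^{-2s}}$,
$$\nabla U_s\phi(x)=c_s\,\mathbb E\big[\phi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,u\big)u\big].\tag{10}$$

### 6.2 Proof of Lemmas 1–4

**1) The proof of Lemma 1**

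Differentiating the Gaussian kernel gives
$$\nabla f_r(x)=r^{-1}\mathbb E[f(x+ru)u],\qquad\nabla^2f_r(x)=r^{-2}\mathbb E[f(x+ru)(uu^\top-I)].$$
Bessel's inequality yields (1). Identity (2) holds because the variances of independent Gaussians add.

Under Assumption 2, we have $\nabla f_r(x)=\mathbb E\nabla f(x+ru)$ and $\nabla^2f_r(x)=\mathbb E\nabla^2f(x+ru)$. The second identity gives the Hessian bound. Applying Poincaré's inequality to each coordinate of $\nabla f(x+ru)$ and summing gives (3). ∎

**2) The proof of Lemma 2**

Unbiased rounding of $y\in[a,2a]$ to the endpoints has second moment $3ay-2a^2\le\frac98y^2$. Hence $\rho(u)=\mathbb E[q^2\mid u]$ satisfies
$$1\le\rho(u)\le1+\tfrac98\mathbb E[y^2\mid u].$$
It follows that $\mathbb E\rho^2\le9$ and $\bar\rho:=\mathbb E\rho\le3$.

If $|y|\le1$, there is no clipping and no bias. Otherwise we use $(|y|-M)_+\le y^2/(4M)$. Together with Bessel's inequality, this gives
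$$\|\mathbb E[(q-y)u]\|\le\frac1{4M}\le\beta .$$

For each value $a\in\mathcal A$ of positive probability, let $\nu_a$ be the law of $u$ given $q=a$. Conditionally on $q=a$, couple $u$ with $v\sim\mu$ by Lemma 5. The conditional law of $v$ does not depend on $a$, so $v$ is independent of $q$.

Put $\rho_a(u)=a^2\mathbb P(q=a\mid u)$ and $\bar\rho_a=\mathbb E\rho_a$. Then $d\nu_a/d\mu=\rho_a/\bar\rho_a$ and $\sum_a\rho_a=\rho$. Therefore
$$\frac12\mathbb E\|q(u-v)\|^2\le\sum_a\bar\rho_a\,\mathrm{KL}(\nu_a\|\mu)=\mathbb E\sum_a\rho_a\ln\rho_a+\sum_a\bar\rho_a\ln\frac1{\bar\rho_a}.$$
The first term is at most $\mathbb E[\rho\ln\rho]\le9$. By Jensen's inequality, the second is at most $\bar\rho\ln(|\mathcal A|/\bar\rho)\le3\kappa$. Since $\kappa\ge1$, this proves (5). ∎

**3) The proof of Lemma 3**

All radii satisfy $r^2\ge1/2$. By Lemma 1 and the standard inequality $\|\nabla f_r\|^2\le2\Lambda(f_r-\inf f_r)$,
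$$\|\nabla^2f_r\|_F\le\Lambda,\qquad\|\nabla f_r\|^2\le4\Lambda B.\tag{11}$$

**(i) Decomposing the step.** Let $\mathcal F_t$ contain all variables generated before iteration $t$, including the auxiliary ones introduced below. Write $\mathbb E_t$ for the conditional expectation given $\mathcal F_t$.

Given $\mathcal F_t$, apply Lemma 2 independently to each agent, obtaining $v_{i,t}$. With $q_t=(q_{i,t})_{i\le n}$, define
$$\zeta_t=\frac1n\sum_iq_{i,t}(u_{i,t}-v_{i,t}),\qquad Z_t=-\frac1{\|q_t\|}\sum_iq_{i,t}v_{i,t}.$$
Given $(\mathcal F_t,q_t)$, the $v_{i,t}$ are independent standard Gaussians. Hence $Z_t\sim\mu$ is independent of $(\mathcal F_t,q_t)$, and
$$-\eta g_t=\sqrt{\delta_t}\,Z_t-\eta\zeta_t .$$
We have $\mathbb E_t[y_{i,t}u_{i,t}]=\gamma_t\nabla F_{i,\gamma_t}(x_t)$ and $\mathbb E_t[q_{i,t}v_{i,t}]=0$. Lemma 2 and independence across agents then give
$$\|\mathbb E_t\zeta_t-\gamma_tG_t\|\le\beta,\qquad\mathbb E_t\|\zeta_t-\mathbb E_t\zeta_t\|^2\le\frac{24\kappa}n .\tag{12}$$

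**(ii) One step.** On $A_{t+1}$, write
$$x_{t+1}=x^\circ-\eta\zeta_t,\qquad x^\circ=\alpha_tx_t+\sqrt{\delta_t}\,Z_t,$$
where $\alpha_t=1$ in Option I and $\alpha_t=\sqrt{1-\delta_t}$ in Option II. Let $\psi=f_{\gamma_{t+1}}$. Smoothness and Young's inequality give
$$V_{t+1}\le\psi(x^\circ)-\eta\langle G_t,\zeta_t\rangle+\frac{\|\nabla\psi(x^\circ)-G_t\|^2}{2\Lambda}+\Lambda\eta^2\|\zeta_t\|^2 .\tag{13}$$
The event $A_{t+1}$ and the function $\psi$ are determined by $(\mathcal F_t,q_t)$. On that event, set
$$a_t=\mathbb E_t[\psi(x^\circ)\mid q_t]-V_t,\qquad b_t=\mathbb E_t[\nabla\psi(x^\circ)\mid q_t]-G_t .$$
Poincaré's inequality and (11) give
$$\mathbb E_t\big[\|\nabla\psi(x^\circ)-G_t\|^2\mid q_t\big]\le\Lambda^2\delta_t+\|b_t\|^2 .$$
In Option I, $a_t=0$ and $b_t=0$ by (2). In Option II, they are the two differences that appear in $\mathcal H$, and $\|b_t\|\le2B\le\Lambda$.

On $A_t\setminus A_{t+1}$ the state does not change. Young's inequality and (11) show that
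$$V_{t+1}-V_t=0\le-\eta\langle G_t,\zeta_t\rangle+2B+\Lambda\eta^2\|\zeta_t\|^2 .$$

Since $\Lambda\eta\le1/10$ and $2^{-1/2}\le\gamma_t\le1$, the bounds (12) imply
$$\begin{aligned}\mathbb E_t\big[-\eta\langle G_t,\zeta_t\rangle+\Lambda\eta^2\|\zeta_t\|^2\big]&\le-\eta\Big(\frac1{\sqrt2}-\frac14-\frac15\Big)\|G_t\|^2+\frac65\eta\beta^2+\frac{24\kappa\Lambda\eta^2}n\\&\le-\frac\eta4\|G_t\|^2+2\eta\beta^2+\frac{24\kappa\Lambda\eta^2}n .\end{aligned}$$
Also $\mathbb E_t\delta_t\le3\eta^2/n$. Combining these estimates with (13), we obtain on $A_t$
$$\mathbb E_t[V_{t+1}-V_t]\le-\frac\eta4\|G_t\|^2+\mathbb E_t\big[\mathbf 1_{A_{t+1}}(|a_t|+\|b_t\|)+2B\,\mathbf 1_{A_{t+1}^c}\big]+2\eta\beta^2+\frac{26\kappa\Lambda\eta^2}n .$$
Outside $A_t$ the increment is zero. The events $A_t\setminus A_{t+1}$ are disjoint, so summing over $t$ proves (6).

**(iii) The variance budget.** By (4), $\sum_t\mathbb E_t\delta_t\le3\eta^2T/n\le w/2$. Since $q^4\le M^2q^2$, the conditional variance of $\delta_t$ is at most $3\eta^4M^2/n^3$. Apply Chebyshev's inequality to the martingale $\sum_t(\delta_t-\mathbb E_t\delta_t)$, and use $M^2\le4\sqrt{nT}/B$:
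$$\mathbb P(A_T^c)\le\frac{12T\eta^4M^2}{w^2n^3}\le\frac{12M^2}{10^4nT}\le\frac1{2B\sqrt{nT}} .$$
This completes the proof. ∎

**4) The proof of Lemma 4**

Let $\phi(z)=f(\sqrt2z)$ and $s=(\ln2)/6$, so that $f_1=U_{3s}\phi$. Put $h=\mathcal LU_{2s}\phi$. Then $\mathcal Lf_1=U_sh$.

We first show that $h$ is sub-Gaussian under $\mu$. For an event $E$ of probability $p$, the entropy inequality applied to linear functions gives
$$\|\mathbb E[\mathbf 1_Eu]\|\le p\sqrt{2\ln(1/p)} .$$
Let $S$ be a Borel set and $p(x)=U_s\mathbf 1_S(x)$. By Lemma 6(5),
$$\Big|\int_Sh\,d\mu\Big|=\Big|\int\langle\nabla U_s\phi,\nabla U_s\mathbf 1_S\rangle\,d\mu\Big|\le CB\int p\sqrt{\ln(1/p)}\,d\mu\le CB\,\mu(S)\sqrt{\ln\frac1{\mu(S)}} .$$
The last step uses Cauchy–Schwarz, the concavity of $p\ln(1/p)$, and $\int p\,d\mu=\mu(S)$. Taking $S=\{\pm h>a\}$ gives $\mu(|h|>a)\le2e^{-a^2/(CB^2)}$. After enlarging $C$,
$$\int e^{h^2/(CB^2)}d\mu\le2 .$$

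Let $\nu$ be the law of $e^{-s}(Y+D)+\sqrt{1-e^{-2s}}\,u$, where $u$ is independent of $(Y,D)$. Without $D$, this vector has law $\mu$. Conditioning on $(Y,D)$ and using the joint convexity of relative entropy gives
$$\mathrm{KL}(\nu\|\mu)\le\tfrac12c_s^2\,\mathbb E\|D\|^2 .$$
The entropy inequality now yields
$$\mathbb E\big[U_s(h^2)(Y+D)\big]=\int h^2d\nu\le CB^2\big(1+\mathbb E\|D\|^2\big).$$
By Jensen's inequality, $|\mathcal Lf_1|^2\le U_s(h^2)$. By (10) and Bessel's inequality, $\|\nabla\mathcal Lf_1\|^2\le c_s^2U_s(h^2)$. Finally, $\mathcal L\nabla f_1=\nabla\mathcal Lf_1+\nabla f_1$ and $\|\nabla f_1\|\le B$. The claim follows. ∎

### 6.3 Proof of Theorems 1–2 and Corollary 1

Let $\Gamma^2=T^{-1}\sum_{t<T}\mathbb E[\mathbf 1_{A_t}\|G_t\|^2]$ and $\Delta=\mathbb EV_0-\inf f$. Inequality (6) at $t=T$ gives
$$\Gamma^2\le C\Big(\frac{\Delta+B+\mathcal H}{\eta T}+\beta^2+\frac{\kappa\Lambda\eta}n\Big).\tag{14}$$
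By (11), $\Lambda\le3B$, and the bound on $\mathbb P(A_T^c)$,
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le\Gamma^2+4\Lambda B\,\mathbb P(A_T^c)\le\Gamma^2+6\beta^2.\tag{15}$$
The step size satisfies
$$\frac1{\eta T}\le10\Big(\frac\Lambda T+\frac1{\sqrt{wnT}}\Big),\qquad\frac\eta n\le\frac w{10\sqrt{wnT}} .\tag{16}$$

**Theorem 1.** Here $\mathcal H=0$ and $\Delta\le2B$, so (14)–(16) give (7). The last three terms of (6) are at most $1/\sqrt{nT}$, $B\sqrt w$, and $\kappa w\Lambda$, respectively. This gives (8). To restore units, replace $B$ by $B/\sigma$ and $\Lambda$ by $\gamma^2\Lambda/\sigma$. Values then scale by $\sigma$ and squared gradients by $\sigma^2/\gamma^2$. ∎

**Theorem 2.** The vector $u_{1,t}$ is independent of $(x_t,\gamma_t)$. By (3), (7), and $\Lambda\le L$, the left-hand side of (9) is at most
$$\gamma^2L^2+C\Big(\frac{B\sigma}{\gamma^2\sqrt{wnT}}+\frac{\kappa L\sigma}{\sqrt{nT}}+\frac{LB}T\Big).$$
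Substituting the chosen $\gamma$ proves (9). ∎

**Corollary 1.** Poincaré's inequality gives $\operatorname{Var}f(x+ru)\le B^2$ for $r\le\gamma$, and likewise for each $F_i$. Thus (1) implies (11).

The second answer is independent of $u_{i,t}$, so subtracting it leaves $\mathbb E_t[y_{i,t}u_{i,t}]$ unchanged. Moreover,
$$\mathbb E_t[y_{i,t}^2\mid u_{i,t}]\le\big(F_i(z_{i,t})-F_{i,\gamma_t}(x_t)\big)^2+B^2+2\vartheta .$$
By Gaussian concentration, the first term has conditional $L^2$-norm at most $4B^2$. Hence $y_{i,t}/\sigma$ satisfies the hypothesis of Lemma 2.

For Option I, the proof of Lemma 3 used only these properties and independence across agents. So (14)–(16) hold with $\mathcal H=0$, which gives the claim. ∎

### 6.4 Proof of Theorem 3

It remains to bound $\mathcal H$. We split the iterate into an Ornstein–Uhlenbeck process and a displacement of dimension-free size.

**(i) The displacement.** Define
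$$X_0=x_0,\qquad X_{t+1}=e^{-\tau_t}X_t+\sqrt{1-e^{-2\tau_t}}\,Z_t,\qquad D_t=x_t-X_t .$$
An executed update gives $D_{t+1}=\alpha_tD_t-\eta\zeta_t$. Otherwise $D_{t+1}=D_t$.

Let $S_t=\sum_{k<t}\mathbf 1_{A_k}\zeta_k$. On $A_t$, we have $D_t=-\eta\sum_{k<t}\pi_k\zeta_k$, where the weights $\pi_k=\prod_{k<j<t}\alpha_j$ are nondecreasing in $k$ and end at $1$. Summation by parts writes $D_t$ as a convex combination of the vectors $-\eta(S_t-S_k)$. Hence
$$\max_t\|D_t\|\le2\eta\max_t\|S_t\| .$$
By (12), Doob's inequality, and $\eta^2\kappa T/n\le\kappa w\le1$,
$$R:=\big(\mathbb E\max_t\|D_t\|^2\big)^{1/2}\le C\big(1+\eta T(\Gamma+\beta)\big).\tag{17}$$

**(ii) A change of clock.** The increments $\tau_t$ depend on the state, so $X_t$ need not be Gaussian. We therefore index the process by elapsed time.

Let $s_t=\sum_{k<t}\tau_k$. Executed updates have $\tau_k\le\delta_k$, so $s_T\le w$. Fix $s\in[0,w]$, and let $j=\max\{t\le T:s_t\le s\}$. With an independent $u\sim\mu$, put
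$$Y_s=e^{-(s-s_j)}X_j+\sqrt{1-e^{-2(s-s_j)}}\,u .$$
We claim that $Y_s\sim\mu$. For bounded measurable $\phi$,
$$U_{s-s_j}\phi(X_j)-U_s\phi(X_0)=\sum_{t<T}\mathbf 1\{s_{t+1}\le s\}\big(U_{s-s_{t+1}}\phi(X_{t+1})-U_{s-s_t}\phi(X_t)\big).$$
The indicator and $\tau_t$ are determined by $(\mathcal F_t,q_t)$, and $Z_t$ is independent of these. By the semigroup property, every summand has mean zero. Since $X_0\sim\mu$, we get $\mathbb E\phi(Y_s)=\mathbb EU_s\phi(X_0)=\int\phi\,d\mu$, as claimed.

**(iii) Closing the estimate.** Apply the identity $U_\tau\phi-\phi=\int_0^\tau U_r\mathcal L\phi\,dr$ to $f_1$ and $\nabla f_1$. With $j=j(s)$ as above, Lemma 4 gives
$$\mathcal H\le\mathbb E\sum_{t<T}\int_0^{\tau_t}U_rH(x_t)\,dr\le\int_0^w\mathbb EH\big(Y_s+e^{-(s-s_j)}D_j\big)\,ds\le CBw(1+R).$$
Insert this bound and (17) into (14). Using (16), $\Delta\le2B$, and $\kappa w\le1$, we find
$$\Gamma^2\le C\Big(\frac B{\sqrt{wnT}}+\frac{B^2}T\Big)+CBw(\Gamma+\beta).$$
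Since $\Gamma\le B$ is finite, Young's inequality and (15) give
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le C\Big(\frac B{\sqrt{wnT}}+\frac{B^2}T+B^2w^2\Big).$$
For $w=(B^2nT)^{-1/5}$, the first and last terms are equal. Restoring units completes the proof. ∎

### 6.5 Proof of Theorem 4 and Proposition 1

**1) The proof of Theorem 4**

We use Assouad's method, as Shamir (2013) did for convex problems. Let $k=\lceil2B\sqrt N/\sigma\rceil$, so that $k\le3B\sqrt N/\sigma\le d$. For $\theta\in\{\pm1\}^k$ and a scale $\lambda>0$, define
$$f^\theta(x)=\frac B{2k}\sum_{j=1}^k\sin\Big(\frac{x_j}\lambda+\frac{\pi\theta_j}4\Big).$$
The answer at $z$ is either $f^\theta(z)+N(0,3\sigma^2/4)$, or a variable in $\{\pm\sigma\}$ with mean $f^\theta(z)$. Both models satisfy Assumption 1. In both, answers with means $a,b\in[-\sigma/2,\sigma/2]$ have relative entropy at most $4(a-b)^2/(3\sigma^2)$.

Flipping $\theta_j$ changes $f^\theta$ by at most $B/(\sqrt2k)$ everywhere. By the chain rule, the two laws of the transcript have relative entropy at most
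$$\frac{2NB^2}{3k^2\sigma^2}\le\frac16 .$$
By Pinsker's inequality, their total variation distance is at most $1/3$.

Now $\cos^2(a+\pi/4)+\cos^2(a-\pi/4)=1$ for every $a$. For uniformly random $\theta$, it follows that
$$\mathbb E\cos^2\Big(\frac{\hat x_j}\lambda+\frac{\pi\theta_j}4\Big)\ge\frac12\Big(1-\frac13\Big)=\frac13 .$$
Summing over $j$, we find that some $\theta$ satisfies
$$\mathbb E\|\nabla f^\theta(\hat x)\|^2\ge\frac{B^2}{12k\lambda^2}.\tag{18}$$

For (a), take $\lambda^2=B/(2L\sqrt k)$. Then $\|\nabla^2f^\theta\|_F\le L$, and the right-hand side of (18) equals
$$\frac{BL}{6\sqrt k}\ge\frac{L\sqrt{B\sigma}}{11N^{1/4}} .$$

For (b), take $\lambda=\gamma$. Then $f^\theta_r=e^{-r^2/(2\gamma^2)}f^\theta$, so (18) gives the lower bound
$$\frac{B^2}{12ek\gamma^2}\ge\frac{B\sigma}{100\gamma^2\sqrt N} .$$
This completes the proof. ∎

**2) The proof of Proposition 1**

Once its internal randomness is fixed, an algorithm that receives $N$ binary answers has at most $2^N$ possible outputs. Suppose that each fixed point succeeds with probability at most $\varrho$ on a random objective. Then some objective limits the algorithm's success probability to $2^N\varrho$.

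**(a)** Let $\omega=d^{1/2-1/p}$, and let $\theta_1,\dots,\theta_d$ be independent and uniform on $[0,2\pi)$. Define
$$h(x)=\frac1{\omega\sqrt d}\sum_{j=1}^d\sin(\omega x_j+\theta_j),\qquad f=\sin h .$$
We have $\|\nabla h\|\le1$, and $\nabla^2h$ is diagonal with entries at most $d^{-1/p}$ in absolute value. Hence
$$\nabla^2f=\cos h\,\nabla^2h-\sin h\,\nabla h\nabla h^\top$$
has Schatten $p$-norm at most $2$.

For fixed $x$, Hoeffding's inequality gives
$$\mathbb P(|h(x)|>1)\le2e^{-\omega^2/2},\qquad\mathbb P\big(\|\nabla h(x)\|^2<\tfrac14\big)\le e^{-d/8}.$$
Outside these events, $\|\nabla f(x)\|\ge\frac12\cos1>\frac14$. Since $\omega^2\le d$, we may take $\varrho=3e^{-\omega^2/8}$. For $N\le\omega^2/12$, this gives $2^N\varrho\le3e^{-\omega^2/15}$.

**(b)** We may assume $\sqrt d\ge69$, since otherwise the stated bound exceeds one. Let $\theta$ be uniform on the unit sphere, and write $z_\perp=z-\langle\theta,z\rangle\theta$. Let $f$ be the smoothing at radius one of
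$$z\mapsto\tfrac18\sin\langle\theta,z\rangle+\tfrac78\,\mathbf 1\{\|z_\perp\|^2>d+10\sqrt d\}.$$
Then $|f|\le1$, and $\|\nabla^2f\|_F\le\sqrt2$ by (1).

The variable $\|(x+u)_\perp\|^2$ has mean $d-1+\|x_\perp\|^2$ and variance at most $2d+4\|x_\perp\|^2$. Chebyshev's inequality gives $f(0)\le0.02$, and $f(x)\ge0.7$ whenever $\|x_\perp\|^2\ge20\sqrt d$. Also,
$$\langle\theta,\nabla f(x)\rangle=\tfrac18e^{-1/2}\cos\langle\theta,x\rangle,$$
which exceeds $1/25$ when $|\langle\theta,x\rangle|\le1$.

A successful point must therefore have $|\langle\theta,x\rangle|>1$ and $\|x_\perp\|^2<20\sqrt d$. This implies
$$\frac{\langle\theta,x\rangle^2}{\|x\|^2}\ge\frac1{21\sqrt d}.$$
For a unit vector $e$, the spherical cap bound is $\mathbb P(|\langle\theta,e\rangle|\ge a)\le2\exp(-da^2/2)$. We may thus take $\varrho=2\exp(-\sqrt d/42)$. For $N\le\sqrt d/60$, this gives $2^N\varrho\le2\exp(-\sqrt d/100)$. ∎
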